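# A SHORT PROOF OF THE BOUNDED DETERIORATION PROPERTY OF SSP-MATRICES AND ITS APPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract** Yabe and Yamaki established a bounded deterioration inequality for a general form of symmetric positive definite secant matrices, under bounds on the data and a condition on a free vector. We give a short proof under the same hypotheses. When the step is taken as the first coordinate vector, the inequality can be read from one partitioned matrix. The proof covers every value of the deterioration parameter $\sigma^\sharp$, and its constant is no larger than the published one for $\sigma^\sharp\le4$. An example shows that the published constant can fail for large $\sigma^\sharp$. When the Hessian is Lipschitz continuous and is positive definite at the minimizer, we also obtain their local linear and q-superlinear convergence theorems together, from one decreasing quantity.

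## 1. Introduction

Our setting is the unconstrained problem

**[UMP]**
$$\text{minimize } f(x),\qquad x\in R^n,$$

with a local solution $x_*$. A Newton-like method replaces the Hessian in Newton's method by an approximation $B_k$ and runs as follows.

**Algorithm [NL]**

Step 0. Choose $x_0$ and a symmetric matrix $B_0$, and put $k=0$.

Step 1. Stop if $\nabla f(x_k)=0$.

Step 2. Solve $B_ks_k=-\nabla f(x_k)$. Put $x_{k+1}=x_k+s_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$.

Step 3. Form $B_{k+1}$, increase $k$ by one, and return to Step 1. □

Let $s^Tz>0$. Yabe and Yamaki [11] call a symmetric positive definite solution $B_+$ of $B_+s=z$ an *SSP-matrix*, and they write these matrices as

$$B_+=C-\frac{Css^TC}{s^TCs}+\frac{zz^T}{s^Tz}+(s^TCs)ww^T. \tag{1.1}$$

Here $C=\Phi^T\Phi$ is positive definite, and the vector $w=\Phi^Tu/(s^T\Phi^Tu)-Cs/(s^TCs)$, which is orthogonal to $s$, depends on a free vector $u$. The choice $w=0$ gives the BFGS formula. The choice $w=v$ gives the DFP formula, where

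$$v=\frac{z}{s^Tz}-\frac{Cs}{s^TCs}. \tag{1.2}$$

Their main result [11, Theorem 3] bounds the error of $B_+$ in terms of the error of $C$. From it they deduce local linear and q-superlinear convergence [11, Theorems 4 and 5].

Estimates of this kind go back to Broyden, Dennis and Moré [1]. Stachurski [10] treated the Broyden family with bounded parameters, and the proof in [11] is modeled on his. Griewank and Toint [4] treated the convex Broyden class, and Kelley [6] gives a textbook account for BFGS. The trace and determinant arguments of Byrd and Nocedal [2] and of Rodomanov and Nesterov [9] concern BFGS or the convex class, and they estimate a different measure of the error.

The argument closest to ours is that of [11], which Jin and Mokhtari [5, Lemma 4.1] use in a streamlined form for DFP. It writes the DFP matrix with the oblique projector $I-sz^T/s^Tz$, regards this projector as a perturbation of an orthogonal one, and expands the error into five matrices. Bounding them requires two auxiliary estimates, one for the difference of the projectors and one for $zz^T/s^Tz-ss^T/s^Ts$.

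Our aim is to dispense with the projectors, the expansion and both auxiliary estimates. If $s$ is the first coordinate vector, the secant condition prescribes the first row and column of $B_+$. Only the remaining block has to be examined, and (1.1) displays it directly.

Several ingredients are known. The Pythagorean estimate (2.8) below is classical; see [1] and [5, Lemma 3.3 and (29)]. Coordinates aligned with the step were used by Liu and Vander Wiel [7] to design a Broyden update. A weighted sum of the matrix error and the error of the iterate, as in Section 3, appears in the analysis of greedy methods by Rodomanov and Nesterov [8]. Our inequality (3.5) is the elementary half of the Dennis–Moré characterization [3]. We prove everything that we use.

Section 2 proves the bounded deterioration property and compares the constants. Section 3 turns to secant methods: Subsection 3.1 describes the updates, Subsection 3.2 proves convergence, and Subsection 3.3 treats the Broyden family. Section 4 contains closing remarks.

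We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm, so that $\|pq^T\|_F=\|p\|\|q\|$ for vectors $p,q$. For a symmetric nonsingular matrix $M$, we put $\|Q\|_{F,M}=\|M^{-1}QM^{-1}\|_F$.

## 2. Bounded Deterioration of an SSP-matrix

Fix a symmetric nonsingular matrix $M\in R^{n\times n}$, and put

$$\hat C=M^{-1}CM^{-1},\qquad \hat s=Ms,\qquad \hat z=M^{-1}z,\qquad \theta=\frac{\|(\hat C-I)\hat s\|}{\|\hat s\|}.$$

The hypotheses below are those of [11, Theorem 3], without the upper bound on $s^Tz$ and the lower bound on $\|\hat z\|$, which are not needed.

**Theorem 1** *Let $C$ be symmetric positive definite, let $s\ne0$, and let $B_+$ and $v$ be given by (1.1) and (1.2). Suppose that positive numbers $\zeta,\sigma^\sharp,\beta_1,\gamma_2,\delta',K',\rho_1,\rho_2$ satisfy*

$$\|\hat z-\hat s\|\le\zeta\sigma^\sharp\|\hat s\|,\qquad s^Tz\ge\beta_1\|\hat s\|^2,\qquad \|\hat z\|\le\gamma_2\|\hat s\|, \tag{2.1}$$

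$$\|\hat C-I\|_F\le\delta',\qquad \|\hat C\|\le K', \tag{2.2}$$

$$\|(s^TCs)(ww^T-vv^T)\|_{F,M}\le\rho_1\theta^2+\rho_2\sigma^\sharp. \tag{2.3}$$

*Then*

$$\|B_+-M^2\|_{F,M}\le\|C-M^2\|_{F,M}+\mu_*\sigma^\sharp+\Big(\rho_1-\frac1{2\delta'}\Big)\theta^2, \tag{2.4}$$

*where*

$$\mu_*=\rho_2+\zeta\left(\frac{K'}{\beta_1}\Big(\frac{\min(\zeta\sigma^\sharp,\gamma_2)}{\beta_1}+2\Big)+\frac{\gamma_2^2}{\beta_1}+\gamma_2+1\right). \tag{2.5}$$

*Proof.* Replacing $C,s,z,w$ by $\hat C,\hat s,\hat z,M^{-1}w$ reduces the theorem to the case $M=I$. Nothing changes under the scaling $(s,z,w)\mapsto(ts,tz,w/t)$ or under an orthogonal change of basis. We may therefore take $s=(1,0,\dots,0)^T$ and write

$$C-I=\begin{pmatrix}a-1&c^T\\ c&X\end{pmatrix},\qquad z=\begin{pmatrix}b\\ r\end{pmatrix},\qquad v=\begin{pmatrix}0\\ r/b-c/a\end{pmatrix}. \tag{2.6}$$

Then (1.1) reads

$$B_+-I=\begin{pmatrix}b-1&r^T\\ r&X+Y\end{pmatrix}+a(ww^T-vv^T), \tag{2.7}$$

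where

$$Y=-\frac{cc^T}{a}+\frac{rr^T}{b}+a\Big(\frac rb-\frac ca\Big)\Big(\frac rb-\frac ca\Big)^T=\frac{a+b}{b^2}\,rr^T-\frac{cr^T+rc^T}{b}.$$

Deleting the first row and column of $C-I$ leaves $X$, and the deleted column has norm $\theta$. Hence

$$\theta^2\le\|C-I\|_F^2-\|X\|_F^2\le2\delta'\big(\|C-I\|_F-\|X\|_F\big). \tag{2.8}$$

The rest of the partitioned matrix in (2.7) is small, because its first column is $z-s$ and each remaining term contains $r$. Precisely, we have $b\ge\beta_1$, $a\le K'$, $\|c\|\le K'$ and $\|r\|\le\min(\zeta\sigma^\sharp,\gamma_2)$. The Cauchy–Schwarz inequality also gives

$$\|r\|=b\|r\|+\|r\|(1-b)\le\|z\|\,\|z-s\|\le\gamma_2\zeta\sigma^\sharp .$$

Thus

$$\begin{aligned}\|z-s\|+\|r\|+\|Y\|_F&\le\zeta\sigma^\sharp+\|r\|\Big(1+\frac{\|r\|}{\beta_1}\Big)+\frac{K'\|r\|}{\beta_1}\Big(\frac{\|r\|}{\beta_1}+2\Big)\\ &\le(\mu_*-\rho_2)\sigma^\sharp .\end{aligned}$$

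By (2.3) and (2.7), it follows that $\|B_+-I\|_F\le\|X\|_F+\mu_*\sigma^\sharp+\rho_1\theta^2$. Bounding $\|X\|_F$ by (2.8) gives (2.4). □

Replacing the minimum in (2.5) by $\gamma_2$ gives a constant that is independent of $\sigma^\sharp$ and valid for all $\sigma^\sharp>0$. The constant printed in [11] is

$$\mu=\rho_2+\zeta\left(\frac{4K'}{\beta_1}\Big(\frac{\zeta}{\beta_1}+1\Big)+\frac{\gamma_2^2}{\beta_1}+\gamma_2+1\right).$$

Clearly $\mu_*\le\mu$ when $\sigma^\sharp\le4$, so in this range Theorem 1 gives the inequality exactly as printed. The proof in [11] replaces $(\sigma^\sharp)^2$ by $\sigma^\sharp$ in reaching its formula (2.15), and so it tacitly assumes $\sigma^\sharp\le1$. This does no harm in the applications.

Some restriction on $\sigma^\sharp$ is necessary for the printed constant. Take $n=2$ and

$$M=C=\Phi=I,\qquad s=(1,0)^T,\qquad u=z=(10^{-2},1)^T,$$

so that $w=v=(0,100)^T$ and $\theta=0$. The hypotheses hold with

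$$\zeta=\beta_1=10^{-2},\qquad \sigma^\sharp=200,\qquad \gamma_2=2,\qquad \delta'=K'=\rho_1=\rho_2=1,$$

and the two additional bounds of [11] hold with $\beta_2=\gamma_1=1$. The printed inequality would give $\|B_+-I\|_F\le\mu\sigma^\sharp=2606$, but the last diagonal entry of $B_+-I$ is $10100$.

## 3. Application to Secant Methods

### 3.1. The family of updates

In Step 3 of Algorithm [NL], we now use (1.1) with $C=B_k$, $s=s_k$ and $z=y_k$:

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+(s_k^TB_ks_k)w_kw_k^T,\qquad w_k^Ts_k=0. \tag{3.1}$$

This includes every update of the family in [11]. Let $v_k$ denote the corresponding vector (1.2).

### 3.2. Local and q-superlinear convergence

Let $f$ be twice continuously differentiable on an open convex set $D$ containing the local minimizer $x_*$. We make two assumptions. The first follows from the Lipschitz condition of [11].

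**(A1)** For some $\xi>0$, we have $\|\nabla^2f(x)-\nabla^2f(x_*)\|\le\xi\|x-x_*\|$ on $D$.

**(A2)** The matrix $\nabla^2f(x_*)$ is positive definite.

Put $M=\nabla^2f(x_*)^{1/2}$ and $\zeta=\xi\|M^{-1}\|^2$. Integrating $M^{-1}\nabla^2f\,M^{-1}-I$ along a segment shows that, for $x,x'\in D$,

$$\|M^{-1}(\nabla f(x)-\nabla f(x'))-M(x-x')\|\le\zeta\max(\|x-x_*\|,\|x'-x_*\|)\,\|M(x-x')\|. \tag{3.2}$$

Define $\hat B_k,\hat s_k,\hat y_k$ and $\theta_k$ as in Section 2, and put

$$\varepsilon_k=\|x_k-x_*\|,\qquad \sigma_k=\max(\varepsilon_k,\varepsilon_{k+1}),\qquad \delta_k=\|B_k-\nabla^2f(x_*)\|_{F,M}.$$

Note that $\theta_k\le\delta_k$. We call a step $s_k\ne0$ *local* if $x_k,x_{k+1}\in D$, $\delta_k\le\frac12$ and $\zeta\sigma_k\le\frac12$.

At a local step, the eigenvalues of $\hat B_k$ lie in $[\frac12,\frac32]$, and (3.2) gives $\|\hat y_k-\hat s_k\|\le\zeta\sigma_k\|\hat s_k\|\le\frac12\|\hat s_k\|$. Hence (3.1) is well defined, and in Theorem 1 we can take

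$$\sigma^\sharp=\sigma_k,\quad \beta_1=\tfrac12,\quad \gamma_2=K'=\tfrac32,\qquad\text{so that}\quad \mu_*\le\mu_0:=\rho_2+16\zeta. \tag{3.3}$$

The next theorem contains both Theorem 4 and Theorem 5 of [11].

**Theorem 2** *Assume (A1) and (A2), and let $\rho_1,\rho_2>0$ and $\nu\in(0,1)$. Suppose that Algorithm [NL] uses (3.1), and that at every local step*

$$\|(s_k^TB_ks_k)(w_kw_k^T-v_kv_k^T)\|_{F,M}\le\rho_1\theta_k^2+\rho_2\sigma_k. \tag{3.4}$$

*Then there are $\varepsilon,\delta>0$ with the following property. If $\varepsilon_0\le\varepsilon$ and $\delta_0\le\delta$, the iteration is well defined and satisfies $\|x_{k+1}-x_*\|\le\nu\|x_k-x_*\|$, and it either stops at $x_*$ or converges to $x_*$ q-superlinearly.*

*Proof.* We may assume $\nu\le\frac12$. Put $\kappa=\|M\|\|M^{-1}\|\ge1$ and

$$V_k=\delta_k+2\mu_0\varepsilon_k .$$

Choose $\Delta>0$ so small that $2\kappa\Delta\le\nu$, that $\rho_1-1/(2\Delta)\le-1$, and that $D$ contains the closed ball of radius $\Delta/(2\mu_0)$ about $x_*$. We claim that if $V_k\le\Delta$ and $x_k\ne x_*$, then iteration $k$ is well defined and

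$$\varepsilon_{k+1}\le2\kappa(\theta_k+\zeta\varepsilon_k)\,\varepsilon_k\le\nu\varepsilon_k, \tag{3.5}$$

$$V_{k+1}\le V_k-\theta_k^2. \tag{3.6}$$

Indeed, $\delta_k+\zeta\varepsilon_k\le\Delta\le\frac14$, so $B_k$ is positive definite. Put $e_k=M(x_k-x_*)$. By (3.2), we have $\|e_k-M^{-1}\nabla f(x_k)\|\le\zeta\varepsilon_k\|e_k\|$. In particular $\nabla f(x_k)\neq0$, and so $s_k\ne0$. The identity

$$e_{k+1}=\big(e_k-M^{-1}\nabla f(x_k)\big)-(\hat B_k-I)\hat s_k$$

now yields

$$\|e_{k+1}\|\le\zeta\varepsilon_k\|e_k\|+\theta_k\big(\|e_k\|+\|e_{k+1}\|\big).$$

Since $\theta_k+\zeta\varepsilon_k\le\Delta\le\frac14$, this proves (3.5). The step is therefore local, with $\sigma_k=\varepsilon_k$. Theorem 1, applied with (3.3) and $\delta'=\Delta$, gives

$$\delta_{k+1}\le\delta_k+\mu_0\varepsilon_k-\theta_k^2 .$$

Adding $2\mu_0\varepsilon_{k+1}\le\mu_0\varepsilon_k$ proves (3.6).

Take $\delta=\Delta/2$ and $\varepsilon=\Delta/(4\mu_0)$. Then $V_0\le\Delta$, so the claim applies at each iteration until $x_*$ is reached. If it is never reached, then $\varepsilon_k\to0$ by (3.5) and $\sum_k\theta_k^2\le V_0$ by (3.6). The first inequality of (3.5) then shows that $\varepsilon_{k+1}/\varepsilon_k\to0$. □

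### 3.3. Example

The choice $w_k=\psi_kv_k$ gives the part of the Broyden family considered in [11], with BFGS at $\psi_k=0$ and DFP at $\psi_k=\pm1$. For the verification of (3.4), that paper refers to the argument of a lemma of Stachurski [10], to whom the following result is due. The partition (2.6) makes the verification immediate.

**Corollary 1** *Assume (A1) and (A2), and let $w_k=\psi_kv_k$ with $|\psi_k|\le\psi'$ for a constant $\psi'$. Then the conclusion of Theorem 2 holds for every $\nu\in(0,1)$.*

*Proof.* At a local step, the quantities in (2.6) satisfy $\frac12\le a\le\frac32$, $b\ge\frac12$, $\|c\|\le\theta_k$ and $\|r\|\le\zeta\sigma_k\le\frac12$. Hence

$$\|(s_k^TB_ks_k)v_kv_k^T\|_{F,M}=a\Big\|\frac rb-\frac ca\Big\|^2\le\frac{2\|c\|^2}{a}+\frac{2a\|r\|^2}{b^2}\le4\theta_k^2+6\zeta\sigma_k. \tag{3.7}$$

Multiplying by $|\psi_k^2-1|\le(\psi')^2+1$ gives (3.4). □

## 4. Concluding Remarks

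We have derived the bounded deterioration property of [11] by comparing the partitioned matrices (2.6) and (2.7). The update discards the first row and column of the old error, which accounts for the negative term in (2.4). Apart from the term controlled by (2.3), everything that it adds is of the order of $\|\hat z-\hat s\|/\|\hat s\|$. For the convergence theorems, the decrease of $V_k$ replaces the three-part induction of [11], and inequality (3.5) supplies both the linear and the superlinear rate.

The partition also explains the condition on the free vector. By (3.7), the term containing $v_k$ can be dropped from (3.4) at the cost of changing the constants. At local steps, the condition thus says exactly that the distance from $B_{k+1}$ to the BFGS update of $B_k$ is at most a constant multiple of $\theta_k^2+\sigma_k$.
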